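\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\shape}{shape}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\newcommand{\Ropt}{\mathrm{R}^{\ast}}
\newcommand{\Rlay}{\mathrm{R}_{\mathrm{lay}}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Zero-Error Rate of Multiplicative Matrix Channels with Non-Free Packet Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
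\maketitle

\begin{abstract}
This paper studies one-shot zero-error communication over the coherent channel $Y = AX$ over a finite chain ring with residue field of order $q$. The input consists of $n$ packets from a module of shape $\lambda = (\lambda_0, \ldots, \lambda_{s-1})$, and the shape deficiency of $A$ is at most $\beta$. N\'obrega, Feng, Silva, and Uch\^oa-Filho showed that a layered code meets the Shannon capacity when $\lambda_0 \geq n$. Without this hypothesis, the layered code is shown to lose a factor that can be arbitrarily close to $n$, and the optimal rate is analyzed in three regimes. For a constant deficiency $b \leq \lambda_0$, it equals $\min\{(n-b)|\lambda|,\, n(|\lambda| - sb)\}$. If $0 < \beta_t < n$ and $\lambda_t$ is large enough in terms of $n$, $q$, and the preceding entries of $\lambda$, the gap to capacity equals that of a truncated channel with only $\beta_t$ packets; this gives a closed form for $t=1$. For a constant deficiency $b$ with $\lambda_0 < b < n$, polynomial codes approach a Singleton-type bound when $n$ is fixed and both $q$ and the average width of the non-free part of the packet grow. Finally, a converse for arbitrary codes exhibits a family in which this bound is missed by a constant fraction for each fixed $q$. Hence the optimal rate in $q$-ary digits is not a function of $n$, $\lambda$, and $\beta$ alone.
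\end{abstract}

\section{Introduction}

Let $R$ be a finite chain ring with $s$ non-zero ideals and residue field of order $q$. In a \emph{multiplicative matrix channel} (MMC) over $R$, a source sends a matrix $X$ whose $n$ rows are packets from a finite $R$-module $R^\lambda$, and a sink observes
\begin{equation} \label{eq:law}
Y = AX.
\end{equation}
The channel is \emph{coherent} when the sink knows the transfer matrix $A$ and the source does not. We ask for the largest rate $\Ropt$ that can be delivered in one channel use, without error, for every $A$ whose shape deficiency is at most $\beta$. A natural upper bound is the Shannon capacity of a channel whose deficiency always equals $\beta$, which is
\begin{equation} \label{eq:capacity}
C = \sum_{i=0}^{s-1} (n - \beta_i) \lambda_i .
\end{equation}

Such channels describe networks that use lattice-based physical-layer network coding~\cite{FSK13}. There the packet space is dictated by the lattices, and it need not be a free module. The rank $\lambda_0$ of its free part may therefore be small even when the packet length $\lambda_{s-1}$ is large.

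The problem was introduced by N\'obrega, Feng, Silva, and Uch\^oa-Filho~\cite{NFSU13}. They proved that $\Ropt = C$ when $\lambda_0 \geq n$, by placing one maximum rank distance (MRD) code on each level of the $\pi$-adic expansion of $X$. We call this the \emph{layered code}. Over a field, MRD codes solve the problem for all parameters~\cite{Delsarte78,Gabidulin85,SK11}. Later work on rank-metric codes over rings~\cite{KM19,MPP21,BBGH24} concerns free ambient modules. Non-free packet spaces are treated in~\cite{FNKS13,GR16}, but for non-coherent channels and under other performance criteria. To our knowledge, the layered code has remained the best construction for the present problem, and its optimality for non-free packets with $\lambda_0 < n$ has not been examined.

We show that it is not optimal, and we measure how much can be gained. The results are as follows.
\begin{enumerate}
\item If the deficiency is a constant $b \leq \lambda_0$, then $\Ropt = \min\{(n-b)|\lambda|,\, n(|\lambda|-sb)\}$ (Theorem~\ref{thm:stagger}). For $n \geq 2$ and $\lambda_0 \geq 1$, capacity is thus attained for all constant deficiencies if and only if the \emph{average} of the $\lambda_i$ is at least $n$. When $\beta_{s-1} < n$, the layered code loses a factor of at most $n$, and this factor is sharp as $s$ grows.
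\item If $0 < \beta_t < n$ and $\lambda_t$ exceeds an explicit threshold, then $C - \Ropt$ equals the corresponding gap for $\beta_t$ packets and the first $t$ levels (Theorem~\ref{thm:long}). The threshold is exponential in $\beta_t(n-\beta_t)$. For $t=1$, which covers long packets over $\ZZ_4$ and $\ZZ_2[i]$, the gap is
\[
\min\{\lambda_0,\beta_0\} \, \big(\beta_1 - \max\{\lambda_0,\beta_0\}\big)^+ ,
\]
where $x^+ = \max\{x,0\}$. The layered code loses the same expression with $n$ in place of $\beta_1$.
\item If the deficiency is a constant $b$ with $\lambda_0 < b < n$, then a Singleton-type bound is asymptotically tight, provided that $n$ is fixed and that both $q$ and the average width of the non-free part of the packet tend to infinity (Theorem~\ref{thm:poly}).
\item The growth of $q$ cannot be dispensed with. For $n \geq 3$, $\lambda = (1,\ldots,1,s+1)$, and $\beta = n-1$, every code loses a fraction at least $(n-2)/(4q^n)$ of the capacity, whereas a loss of $n/q + o(1)$ is achievable as $s \to \infty$ (Theorem~\ref{thm:converse} and Corollary~\ref{cor:q}).
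\end{enumerate}
We do not determine $\Ropt$ for all parameters; Section~\ref{sec:conclusion} states what is left open.

Section~\ref{sec:background} fixes the notation and proves two facts about shapes. Section~\ref{sec:examples} gives two small codes over $\ZZ_4$ that outperform the layered code. The channel model is set up in Section~\ref{sec:model}, and the known results that we use are collected in Section~\ref{sec:review}. Section~\ref{sec:results} states and proves the new results, and Section~\ref{sec:conclusion} closes the paper.

\section{Background on Finite Chain Rings} \label{sec:background}

Our notation follows~\cite{NFSU13}; see~\cite{HL00} for the underlying module theory. Rings are commutative, and logarithms and entropies are taken to the base $q$.

\subsection{Rings, Shapes, and Digits}

Let $R$ be a $(q,s)$ chain ring. Thus its maximal ideal has a generator $\pi$ of nilpotency index $s$, and $F = R/\langle \pi \rangle$ is a field of order $q$. We write $\varphi$ for reduction modulo $\pi$. Once a set of coset representatives containing $0$ is fixed, each matrix over $R$ has a unique expansion $X = \sum_{i<s} X^{(i)} \pi^i$ in which the entries of the $X^{(i)}$ are representatives.

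A \emph{shape} is a non-decreasing sequence $\mu = (\mu_0,\ldots,\mu_{s-1})$ of non-negative integers. We put $|\mu| = \sum_i \mu_i$, write $\preceq$ for the entrywise order, and identify an integer with the corresponding constant shape. The set $R^{n \times \lambda}$ consists of the $n \times \lambda_{s-1}$ matrices $X$ such that, for each $i$, only the first $\lambda_i$ columns of $X^{(i)}$ may be non-zero.

A pair $(i,j)$ with $0 \leq i < s$ and $1 \leq j \leq \lambda_i$ is called a \emph{position}, of \emph{level} $i$ and \emph{column} $j$. The \emph{digit} $x_{i,j} \in F^n$ of $X$ is the $j$-th column of $\varphi(X^{(i)})$. A matrix in $R^{n \times \lambda}$ is specified by a free choice of its $|\lambda|$ digits.

\subsection{The Shape of a Matrix}

For a matrix $X$ over $R$, let $\delta_k(X)$ be the number of diagonal entries of its Smith normal form that are non-zero modulo $\pi^{k+1}$. Then $\shape X = (\delta_0(X), \ldots, \delta_{s-1}(X))$. Equivalently, $\delta_k(X)$ is the least number of generators of the column span of $X$ modulo $\pi^{k+1}$. Over a chain ring, a submodule never needs more generators than the module containing it. Hence $\delta_k$ is subadditive, does not increase on passing to a submatrix, and is at most the number of rows (or of columns) that are non-zero modulo $\pi^{k+1}$.

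\begin{lemma} \label{lem:annihilator}
Let $X$ have $n$ rows, and let $0 \leq b \leq n$. Then $\delta_k(X) \leq b$ if and only if there exists $A \in R^{(n-b) \times n}$ with $\rank \varphi(A) = n-b$ and $AX \equiv 0 \pmod{\pi^{k+1}}$.
\end{lemma}

\begin{proof}
Let $X = PDQ$, with $D$ the Smith normal form. If $\delta_k(X) \leq b$, take for $A$ the last $n-b$ rows of $P^{-1}$. Conversely, $A$ can be completed to an invertible matrix, whose product with $X$ has at most $b$ non-zero rows modulo $\pi^{k+1}$.
\end{proof}

The next lemma allows digits of \emph{different} levels to be combined into one matrix over $F$.

\begin{lemma} \label{lem:leading}
Let $X, \tilde{X} \in R^{n \times \lambda}$, and let $S$ be a set of positions of level at most $k$ that lie in distinct columns. Suppose that, for each $(i,j) \in S$, the digits of $X$ and $\tilde{X}$ in column $j$ agree at all levels below $i$. Let $E$ be the matrix with columns $x_{i,j} - \tilde{x}_{i,j}$, for $(i,j) \in S$. Then:
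\begin{enumerate}
\item if $A(X - \tilde{X}) \equiv 0 \pmod{\pi^{k+1}}$, then $\varphi(A) E = 0$; and
\item $\delta_k(X - \tilde{X}) \geq \rank E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(i,j) \in S$, column $j$ of $X - \tilde{X}$ has the form $\pi^i y$ with $\varphi(y) = x_{i,j} - \tilde{x}_{i,j}$. Since $i \leq k$, the congruence $\pi^i A y \equiv 0 \pmod{\pi^{k+1}}$ implies that no entry of $Ay$ is a unit. This is the first claim. The second follows from the first and Lemma~\ref{lem:annihilator}, with $b = \delta_k(X - \tilde{X})$.
\end{proof}

\section{Motivating Examples} \label{sec:examples}

In both examples $R = \ZZ_4$. As recalled in Section~\ref{sec:review}, a code corrects the deficiency $\beta$ exactly when no difference of distinct codewords has shape $\preceq \beta$.

\subsection{Coding Across Levels}

Let $n=2$, $\lambda = (1,3)$, and $\beta = (1,1)$, so that $C = 4$. Level $0$ has a single digit, which the layered code cannot use, and the layered rate is $3$. Identify $F^2$ with $\FF_4 = \FF_2(\omega)$, and encode $a, a' \in \FF_4$ by
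\[
x_{0,1} = \omega a, \qquad x_{1,2} = a, \qquad x_{1,1} = \omega a', \qquad x_{1,3} = a'.
\]
If two messages differ in $a$, apply Lemma~\ref{lem:leading} to the positions $(0,1)$ and $(1,2)$. If they differ only in $a'$, apply it to $(1,1)$ and $(1,3)$. In either case $\delta_1 = 2$, so the rate $4$ is achieved.

\subsection{Coding Across Different Deficiencies}

Let $n=3$, $\lambda = (2,\ell)$ with $\ell \geq 5$, and $\beta = (1,2)$. Here $C = \ell + 4$, and the layered rate is $\ell + 3$. Identify $F^3$ with $\FF_8 = \FF_2(\xi)$. For $a, a' \in \FF_8$, set
\[
x_{0,1} = a, \qquad x_{0,2} = a', \qquad x_{1,3} = \xi a + \xi^2 a', \qquad x_{1,4} = \xi a' + \xi^2 (a + a'),
\]
and fill the other $\ell - 2$ positions of level $1$ with a word of an MRD code of distance $3$. The rate is $6 + (\ell - 2) = C$.

Consider the difference of two distinct codewords at level $0$. If it has rank $2$, then $\delta_0 > 1$. If it is zero, the MRD code gives $\delta_1 = 3$. Otherwise it is $(z,0)$, $(0,z)$, or $(z,z)$ for some $z \neq 0$. The differences at $(1,3)$ and $(1,4)$ are then two distinct elements of $\{\xi z, \xi^2 z, (\xi + \xi^2) z\}$. Together with $z$ they span $\FF_8$, so $\delta_1 = 3$ by Lemma~\ref{lem:leading}. In this code, level $0$ is sent uncoded, and all of its protection is carried by level $1$.

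\section{Channel Model} \label{sec:model}

Fix $n \geq 1$ and shapes $\lambda$ and $\beta \preceq n$. We assume throughout that $\lambda_0 \geq 1$, since otherwise the packet space is a module over a proper quotient of $R$. The input of~\eqref{eq:law} is $X \in R^{n \times \lambda}$. The transfer matrix is any $A \in R^{n \times n}$ with
\[
\shape A \succeq n - \beta = (n - \beta_{s-1}, \ldots, n - \beta_0).
\]
A code $\calC \subseteq R^{n \times \lambda}$ is \emph{$\beta$-correcting} if $X \mapsto AX$ is injective on $\calC$ for every such $A$. No linearity is required of $\calC$. Its \emph{rate} is $\log |\calC|$.

We denote by $\Ropt(n,\lambda,\beta)$ the largest rate of a $\beta$-correcting code, by $C(n,\lambda,\beta)$ the quantity~\eqref{eq:capacity}, and by
\[
\Delta(n,\lambda,\beta) = C(n,\lambda,\beta) - \Ropt(n,\lambda,\beta)
\]
the \emph{gap to capacity}. The ring is left implicit, and the arguments are dropped when they are clear.

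\section{Review of Known Results} \label{sec:review}

\subsection{MRD Codes}

For $0 \leq b \leq n$ and real $w \geq 0$, define
\[
\kappa_n(w,b) = \min \{ (n-b) w, \; n (w-b)^+ \}.
\]
This equals $0$ for $w \leq b$, equals $n(w-b)$ for $b \leq w \leq n$, and equals $(n-b)w$ for $w \geq n$.

\begin{theorem} \label{thm:mrd} \cite{Delsarte78,Gabidulin85}
The largest subset of $F^{n \times w}$ in which distinct elements differ by a matrix of rank greater than $b$ has size $q^{\kappa_n(w,b)}$. This size is attained by a linear code.
\end{theorem}

We refer to such a linear code as an \emph{MRD code for deficiency $b$}. It is the zero code if $b \geq \min\{n,w\}$.

\subsection{Codes over Chain Rings}

\begin{theorem} \label{thm:criterion} \cite[Thm.~8]{NFSU13}
A code $\calC \subseteq R^{n \times \lambda}$ is $\beta$-correcting exactly when $\shape(X - \tilde{X}) \npreceq \beta$ for all distinct $X, \tilde{X} \in \calC$.
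\end{theorem}

The layered code of~\cite{NFSU13} fills the positions of level $i$ with a word of an MRD code for deficiency $\beta_i$. Its rate is
\[
\Rlay = \sum_{i=0}^{s-1} \kappa_n(\lambda_i, \beta_i),
\]
which equals $C$ when $\lambda_0 \geq n$~\cite[Prop.~9]{NFSU13}. The interpretation of $C$ as a Shannon capacity is~\cite[Thm.~3]{NFSU13}.

\section{The Zero-Error Rate for Non-Free Packet Spaces} \label{sec:results}

\subsection{A Singleton-Type Bound}

We begin with an upper bound. It comes from deleting rows and columns at the same time, as Etzion and Silberstein did for Ferrers diagram codes~\cite{ES09}.

\begin{lemma} \label{lem:singleton}
If $\alpha$ and $\gamma$ are shapes with $\alpha + \gamma = \beta$, then
\[
\Ropt \leq \sum_{i=0}^{s-1} (n - \alpha_i)(\lambda_i - \gamma_i)^+ .
\]
In particular, $\Ropt \leq C$.
\end{lemma}

\begin{proof}
For each $i$, retain the entries of $X^{(i)}$ whose row exceeds $\alpha_i$ and whose column $j$ satisfies $\gamma_i < j \leq \lambda_i$. Suppose that $X$ and $\tilde{X}$ agree on all retained entries. Since $\alpha$ and $\gamma$ are non-decreasing, $X - \tilde{X}$ vanishes modulo $\pi^{i+1}$ outside its first $\alpha_i$ rows and first $\gamma_i$ columns. Thus $\delta_i(X - \tilde{X}) \leq \beta_i$ for all $i$. By Theorem~\ref{thm:criterion}, the retained entries determine a codeword.
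\end{proof}

\subsection{Staggered Codes}

The first construction extends the first example of Section~\ref{sec:examples}. A \emph{run} is a maximal set of levels on which $\beta$ is constant. Let $\bar{\lambda}_i$ be the average of $\lambda$ over the run containing $i$.

\begin{theorem} \label{thm:stagger}
We have $\Ropt \geq \sum_{i} \kappa_n(\bar{\lambda}_i, \beta_i)$. Moreover:
\begin{enumerate}
\item if $\bar{\lambda}_0 \geq n$, then $\Ropt = C$; and
\item if $\beta = b$ is constant and $b \leq \lambda_0$, then $\Ropt = \min \{ (n-b)|\lambda|, \; n(|\lambda| - sb) \}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a run of $\tau$ levels, with deficiency $b$ and with $\Lambda$ positions in total. List its positions column by column, and deal them cyclically into $\tau$ ordered \emph{slots}; this is the wrap-around rule of scheduling theory~\cite{McNaughton59}. A column has at most $\tau$ positions in the run, so they fall into distinct slots. Permute the positions of each column among their slots so that lower levels occupy earlier slots.

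Fill each slot with a word of an MRD code for deficiency $b$. Every slot has $\lfloor \Lambda/\tau \rfloor$ or $\lceil \Lambda/\tau \rceil$ positions, and $\kappa_n(\cdot,b)$ is affine between consecutive integers. The run therefore contributes the rate $\tau \kappa_n(\Lambda/\tau, b)$. Do this for every run, and order the slots of lower runs first.

Given distinct codewords $X$ and $\tilde{X}$, let $S$ be the first slot in which they differ, and let $k$ be the last level of its run. Every position lying below a position of $S$ in the same column belongs to an earlier slot. Lemma~\ref{lem:leading} thus applies and gives $\delta_k(X - \tilde{X}) > \beta_k$. This proves the lower bound.

The $\bar{\lambda}_i$ are non-decreasing, so the first claim follows. In the setting of the second claim, the lower bound is $s \kappa_n(|\lambda|/s, b)$, which is the stated minimum. Lemma~\ref{lem:singleton}, with $\gamma = 0$ and with $\gamma = b$, gives the matching upper bound.
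\end{proof}

These codes can be decoded slot by slot in polynomial time. Let $A = PDQ$ be a Smith decomposition, let $(i,j)$ be in the current slot, and let $k$ be the last level of its run. After cancelling the known lower digits from column $j$ of $Y$ and multiplying by $\pi^{k-i} P^{-1}$, the sink holds $\pi^k D Q y$ with $\varphi(y) = x_{i,j}$. The first $n - \beta_k$ diagonal entries of $\pi^k D$ are non-zero, so the first $n - \beta_k$ entries of $\varphi(Q) x_{i,j}$ are known. The MRD word is then the unique solution of a linear system over $F$.

\begin{corollary} \label{cor:threshold}
Let $n \geq 2$.
\begin{enumerate}
\item We have $\Ropt(n,\lambda,b) = C(n,\lambda,b)$ for all integers $0 \leq b \leq n$ if and only if $|\lambda| \geq ns$.
\item If $\beta_{s-1} < n$, then $\Ropt \leq n \Rlay$. For $\lambda = (n-1, \ldots, n-1, n-1+s)$ and $\beta = n-1$, we have $\Ropt = ns$ and $\Rlay = n + s - 1$, so the ratio tends to $n$ as $s \to \infty$.
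\end{enumerate}
\end{corollary}

\begin{proof}
In the first claim, sufficiency is part 1 of Theorem~\ref{thm:stagger}, and necessity is part 2 with $b=1$. For the second claim, Lemma~\ref{lem:singleton} with $\gamma = \beta$ gives $\Ropt \leq n \sum_i (\lambda_i - \beta_i)^+$, while $\kappa_n(\lambda_i,\beta_i) \geq (\lambda_i - \beta_i)^+$ whenever $\beta_i < n$. In the example, $|\lambda| = ns$, so $\Ropt = C = ns$, and only the last level contributes to $\Rlay$.
\end{proof}

\subsection{Long Packets}

Staggering never combines levels with different deficiencies. The second example of Section~\ref{sec:examples} shows that such levels can also help one another. The next theorem determines exactly how much help one sufficiently wide level provides.

\begin{theorem} \label{thm:long}
Let $1 \leq t < s$, and suppose that $b = \beta_t$ satisfies $0 < b < n$. Let $\lambda' = (\lambda_0, \ldots, \lambda_{t-1})$ and $\beta' = (\beta_0, \ldots, \beta_{t-1})$, and let $N$ be the number of $b$-dimensional subspaces of $F^n$. If
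\begin{equation} \label{eq:long}
\lambda_t \geq \max\{n, \lambda_{t-1}\} + (b |\lambda'| + 1) N,
\end{equation}
then
\[
\Delta(n,\lambda,\beta) = \Delta(b, \lambda', \beta'),
\]
where the right-hand side is taken over $R' = R/\langle \pi^t \rangle$. The inequality $\Delta(n,\lambda,\beta) \geq \Delta(b,\lambda',\beta')$ holds without~\eqref{eq:long}.
\end{theorem}

For $t=1$ the ring $R'$ is a field, and Theorem~\ref{thm:mrd} evaluates the right-hand side as $(\beta_1 - \beta_0)\lambda_0 - \kappa_{\beta_1}(\lambda_0,\beta_0)$. This gives a closed form.

\begin{corollary} \label{cor:long}
Let $s \geq 2$ and $0 < \beta_1 < n$, and suppose that~\eqref{eq:long} holds for $t=1$. Then
\[
\Ropt = C - \min\{\lambda_0,\beta_0\} \, \big(\beta_1 - \max\{\lambda_0,\beta_0\}\big)^+ .
\]
In particular, $\Ropt = C$ if and only if $\beta_0 = 0$, $\beta_0 = \beta_1$, or $\lambda_0 \geq \beta_1$.
\end{corollary}

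To prove Theorem~\ref{thm:long}, we send the first $t$ levels uncoded and supply the sink with a syndrome of the part it has lost, in the spirit of zero-error coding with side information~\cite{Witsenhausen76}. The difficulty is that the source does not know which part is lost. The following lemma lets it prescribe a separate syndrome for every possible null space, while paying in rate for only one of them.

\begin{lemma} \label{lem:syndrome}
Let $0 < b < n$, $r = n-b$, and $\sigma \geq 1$. Let $\calV$ be the set of the $N$ subspaces of $F^n$ of dimension $b$, and let $L = (\sigma+1)N$. There exist linear maps $\eta_V : F^{n \times L} \to F^\sigma$, for $V \in \calV$, and a subspace $\calK \subseteq F^{n \times L}$, such that:
\begin{enumerate}
\item the joint map $\eta = (\eta_V)_{V \in \calV}$ is onto $(F^\sigma)^{\calV}$;
\item $\eta_V$ vanishes on every matrix whose columns lie in $V$; and
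\item $\calK \subseteq \ker \eta$, $\dim \calK = rL - \sigma$, and every non-zero matrix in $\calK$ has rank greater than $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\KK$ be the extension of $F$ of degree $L$, and identify $F^{n \times L}$ with $\KK^n$ row by row. For each $V$, choose $A_V \in F^{r \times n}$ with null space $V$. The columns of $y \in \KK^n$ lie in $V$ exactly when $A_V y = 0$.

We claim that there exist $G \in \KK^{n \times r}$ and $\theta_1, \ldots, \theta_\sigma \in \KK$ with two properties. First, every $A_V G$ is invertible. Second, if $h_V$ denotes the first row of $(A_V G)^{-1} A_V$, then the $\sigma N$ vectors $\theta_k h_V$ are linearly independent over $F$.

Granting the claim, set
\[
\eta_V(y) = \big( \Tr(\theta_k h_V y) \big)_{k=1}^{\sigma}, \qquad
\calK = \{ Gz : z \in \KK^r, \ \Tr(\theta_k z_1) = 0 \text{ for all } k \},
\]
where $\Tr$ is the trace from $\KK$ to $F$. The trace form is non-degenerate, so the $\sigma N$ coordinates of $\eta$ are linearly independent functionals. This is property 1. Property 2 holds because $h_V$ factors through $A_V$. Since $h_V G z = z_1$, we have $\calK \subseteq \ker \eta$. The $\theta_k$ are independent over $F$ and $G$ is injective, so $\dim \calK = rL - \sigma$. If $Gz$ has rank at most $b$, then $A_V G z = 0$ for some $V$, and hence $z = 0$. This completes property 3.

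We prove the claim by a generic choice, as is customary in algebraic network coding~\cite{KM03}. Regard the $\theta_k$ and the entries of $G$ as indeterminates over $F$. Put $d_V = \det(A_V G)$, and let $a_V$ be the first row of $\adj(A_V G) A_V$, so that $h_V = a_V/d_V$. The vector $a_V$ is non-zero, and its non-zero entries have degree $r-1$. The entries of $A_V G$ are independent linear forms, so $d_V$ is a generic determinant and is irreducible of degree $r$. For $V \neq V'$, the polynomials $d_V$ and $d_{V'}$ are not proportional. Indeed, if the columns of $G$ span a complement of $V'$ and one of them lies in $V$, then $d_V(G) = 0 \neq d_{V'}(G)$.

For each non-zero $c = (c_{V,k}) \in F^{\sigma N}$, consider the vector of polynomials
\[
f_c = \sum_{V \in \calV} \Big( \sum_{k=1}^{\sigma} c_{V,k} \theta_k \Big) \, a_V \prod_{V' \neq V} d_{V'} .
\]
Choose $V$ such that some $c_{V,k}$ is non-zero. Every term of $f_c$ other than the one indexed by $V$ is divisible by $d_V$. That term is not, because the prime $d_V$ divides none of its factors. Hence $f_c$ has a non-zero entry, of degree $rN$.

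Multiply together one such entry for each $c$ and all the $d_V$. The product is a non-zero polynomial of degree $rN q^{\sigma N}$. Since $r < n \leq N$, we have $rN \leq N(N-1) < 2^N$, so this degree is less than $|\KK|$. The product is therefore non-zero at some point over $\KK$, and this point has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Put $r = n-b$ and
\[
K = C(n,\lambda,\beta) - C(b,\lambda',\beta') = r|\lambda'| + \sum_{i \geq t} (n - \beta_i)\lambda_i .
\]
We must compare $\Ropt(n,\lambda,\beta)$ with $\Ropt(b,\lambda',\beta') + K$.

\smallskip
\textit{Upper bound.} Partition a $\beta$-correcting code according to the entries of $X^{(i)}$ in the rows beyond $\max\{b,\beta_i\}$, for all $i$. There are at most $q^K$ classes. If $X$ and $\tilde{X}$ are in the same class, then $X - \tilde{X}$ vanishes modulo $\pi^{i+1}$ outside its first $\max\{b,\beta_i\}$ rows. For $i \geq t$, this gives $\delta_i(X - \tilde{X}) \leq \beta_i$. For $i < t$, it shows that $\delta_i(X - \tilde{X})$ can be computed from the first $b$ rows modulo $\pi^t$. By Theorem~\ref{thm:criterion}, taking the first $b$ rows modulo $\pi^t$ maps each class injectively onto a $\beta'$-correcting code in $(R')^{b \times \lambda'}$. Hence $\Ropt(n,\lambda,\beta) \leq \Ropt(b,\lambda',\beta') + K$.

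\smallskip
\textit{Codebook.} Let $\calD \subseteq (R')^{b \times \lambda'}$ be an optimal $\beta'$-correcting code. Apply Lemma~\ref{lem:syndrome} with $\sigma = b|\lambda'|$, and fix any bijection $\iota : (R')^{b \times \lambda'} \to F^\sigma$. For each $V \in \calV$, choose a set $I_V$ of $b$ coordinates on which $V$ projects bijectively. For $Z \in (R')^{n \times \lambda'}$, let $Z_V$ be the submatrix formed by the rows in $I_V$. By property 1, for each such $Z$ and each $D \in \calD$ we can fix $W(Z,D) \in F^{n \times L}$ with
\[
\eta_V \big( W(Z,D) \big) = \iota(Z_V - D) \qquad \text{for all } V \in \calV.
\]
A codeword $X$ is formed by the following choices.
\begin{itemize}
\item Choose $Z \in (R')^{n \times \lambda'}$ and $D \in \calD$, and let $X$ reduce to $Z$ modulo $\pi^t$.
\item Fill the last $L$ positions of level $t$ with a matrix $W \in W(Z,D) + \calK$.
\item Fill the other $\lambda_t - L$ positions of level $t$ with a word of an MRD code for deficiency $b$.
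\item Fill each level $i > t$ with a word of an MRD code for deficiency $\beta_i$.
\end{itemize}
By~\eqref{eq:long}, all these MRD codes have at least $n$ columns. The logarithm of the number of choices is thus
\[
n|\lambda'| + \log|\calD| + (rL - \sigma) + r(\lambda_t - L) + \sum_{i>t} (n-\beta_i)\lambda_i = \log|\calD| + K .
\]

\smallskip
\textit{Correctness.} Suppose that two sets of choices yield $X$ and $\tilde{X}$ with $\shape(X - \tilde{X}) \preceq \beta$. It suffices to show that the choices coincide. Since $\delta_t(X - \tilde{X}) \leq b$, Lemma~\ref{lem:annihilator} provides $A \in R^{r \times n}$ with $A(X - \tilde{X}) \equiv 0 \pmod{\pi^{t+1}}$ such that the null space $V$ of $\varphi(A)$ belongs to $\calV$.

By~\eqref{eq:long}, the $L$ columns that carry $W$ have no positions below level $t$. Lemma~\ref{lem:leading} then shows that the columns of $W - \tilde{W}$ lie in $V$. Hence $\eta_V(W) = \eta_V(\tilde{W})$, that is,
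\[
D - \tilde{D} = Z_V - \tilde{Z}_V .
\]
The right-hand side is a submatrix of $X - \tilde{X}$ modulo $\pi^t$, so its shape is $\preceq \beta'$. Therefore $D = \tilde{D}$ and $Z_V = \tilde{Z}_V$.

No non-zero vector of $V$ vanishes on $I_V$, so the columns of $A$ outside $I_V$ form an invertible matrix. As $A(Z - \tilde{Z}) = 0$ over $R'$, it follows that $Z = \tilde{Z}$. Now $W - \tilde{W}$ is an element of $\calK$ of rank at most $b$, so it is zero. Finally, if the MRD words differed first at level $i \geq t$, Lemma~\ref{lem:leading} would give $\delta_i(X - \tilde{X}) > \beta_i$. Thus all the choices coincide.
\end{proof}

\subsection{Polynomial Codes}

We return to a constant deficiency $b$, now in the range $b > \lambda_0$ that part 2 of Theorem~\ref{thm:stagger} leaves out. Write $h = \lambda_0$. The positions in the first $h$ columns form the \emph{head} of the packet, and the others form its \emph{tail}. Let $L = |\lambda| - sh$ be the number of tail positions, and let $\nu$ be the number of levels that contain one. Thus $L/\nu$ is the average width of the non-free part of the packet.

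\begin{theorem} \label{thm:poly}
Let $\beta = b$ be constant, with $h < b < n$, and let $\nu \geq 1$. Put $r = n-b$, $d = (r+h)(b-h)$, and
\[
U = \min \{ r|\lambda|, \; (r+h) L \}.
\]
Then, for every integer $e$ with $2 \leq e \leq q$,
\[
\Big( 1 - \frac{n}{e} \Big) U - \nu n^2 e^d \; \leq \; \Ropt \; \leq \; U .
\]
In particular, for fixed $n$, we have $\Ropt/U \to 1$ whenever $q \to \infty$ and $L/\nu \to \infty$.
\end{theorem}

This rate is in general out of reach of any arrangement of MRD codes in slots. A slot with $w$ positions contains at least $(w-h)^+$ tail positions, and $\kappa_n(w,b) \leq nr(w-h)^+/(n-h)$. Such an arrangement therefore has rate at most $nrL/(n-h)$. For odd $n$, $r=1$, $h = (n-1)/2$, and $L \leq s$, the value $U$ is larger by the factor $(n+1)^2/(4n)$.

The building block is an MRD code with only $r+h$ rows, embedded in a subspace of $F^n$ that moves from one level to the next. Such a small code fails when the subspace is badly placed with respect to the transfer matrix. The next lemma uses a derivative to show that a difference which the sink cannot see in the tail vanishes at every badly placed subspace.

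\begin{lemma} \label{lem:poly}
With the notation of Theorem~\ref{thm:poly}, there is an $F$-linear space $\calB$ of sequences $(B_p)_{p=1}^{e^d}$, where $B_p = \mat{B'_p & B''_p}$ with $B'_p \in F^{n \times h}$ and $B''_p \in F^{n \times r}$, such that:
\begin{enumerate}
\item $\dim \calB \geq (1 - n/e) \, r (r+h) e^d$;
\item $B''_p = 0$ implies $B_p = 0$; and
\item if $B_p \neq 0$, then $\mat{B'_p & B''_1 & \cdots & B''_{e^d}}$ has rank greater than $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m = r+h$, so that $n - m = b - h$ and $d = m(n-m)$. An MRD code in $F^{m \times m}$ for deficiency $h$ has dimension $mr$, and it projects injectively onto its last $r$ columns. It therefore consists of the matrices $\mat{\Phi(M) & M}$, for $M \in F^{m \times r}$ and some linear map $\Phi$.

Let $T$ be an $(n-m) \times m$ matrix of indeterminates. Fix $\Omega \subseteq F$ of size $e$, and let $P_1, \ldots, P_{e^d}$ be the matrices in $\Omega^{(n-m) \times m}$. Let $G$ range over the $m \times r$ matrices of polynomials in $T$ whose $k$-th row has degree at most $e-2$ in each variable of the $k$-th column of $T$, and at most $e-1$ in every other variable. These matrices form a space of dimension
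\[
rm \, e^d (1 - 1/e)^{n-m} \geq (1 - n/e) \, rm \, e^d .
\]
The entries of $G$ and of $TG$ have degree less than $e$ in each variable, so they are determined by their values at the $P_p$. Define
\[
B_p = \mat{I_m \\ P_p} \mat{\Phi(G(P_p)) & G(P_p)} .
\]
The map $G \mapsto (B_p)$ is linear and injective, and properties 1 and 2 follow.

Suppose that property 3 fails at $p$, and write $P = P_p$, so that $G(P) \neq 0$. The matrix in property 3 is then annihilated by some $\mat{A_1 & A_2} \in F^{r \times n}$ of rank $r$, where $A_1$ has $m$ columns. Since all the blocks $B''_1, \ldots, B''_{e^d}$ are annihilated, we obtain the polynomial identity
\begin{equation} \label{eq:identity}
(A_1 + A_2 T) \, G = 0 .
\end{equation}
Since $B_p$ is annihilated, $A_1 + A_2 P$ annihilates the matrix $\mat{\Phi(G(P)) & G(P)}$, whose rank exceeds $h$. Hence $A_1 + A_2 P$ has rank less than $r$, and $u(A_1 + A_2 P) = 0$ for some non-zero row vector $u$. The vector $v = uA_2$ is non-zero, since otherwise $uA_1 = 0$ as well.

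Multiplying~\eqref{eq:identity} by $u$ gives $v (T - P) G = 0$. Differentiate this with respect to $T_{ak}$ and evaluate at $T = P$. We find that $v_a$ times the $k$-th row of $G(P)$ is zero, for all $a$ and $k$. This is impossible, because $v \neq 0$ and $G(P) \neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The upper bound is Lemma~\ref{lem:singleton} with $\gamma = 0$ and with $\gamma = h$. For the lower bound, put $M = \min\{s, L/r\}$, so that $U = rL + rhM$.

\smallskip
\textit{Codebook.} Within each level, form as many disjoint \emph{groups} of $re^d$ tail positions as possible. This yields at least $L/(re^d) - \nu$ groups. Keep $J$ of them, where $J$ is the smaller of their number and $\lfloor s/e^d \rfloor$. Then
\[
M - \nu e^d \leq J e^d \leq M .
\]
Number the kept groups $1, \ldots, J$ in order of non-decreasing level. For group $a$, choose a word $(B_p) \in \calB$. Write $B''_1, \ldots, B''_{e^d}$ in the group, and write $B'_p$ in the head positions of level $(a-1)e^d + p - 1$. Set the unused head digits to zero. In each level, fill the remaining tail positions with a word of an MRD code for deficiency $b$.

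\smallskip
\textit{Correctness.} By property 2, distinct choices give matrices $X$ and $\tilde{X}$ with distinct tails. Let $i$ be the lowest level at which the tails differ. If the MRD words of level $i$ differ, Lemma~\ref{lem:leading} gives $\delta_{s-1}(X - \tilde{X}) > b$.

Otherwise, let $a$ be the first group whose words differ, and let $p$ be the first index at which they do. Group $a$ lies in level $i$, and the heads agree below level $(a-1)e^d + p - 1$. Apply Lemma~\ref{lem:leading} to the head positions of that level together with group $a$. By property 3 and the linearity of $\calB$, we again get $\delta_{s-1}(X - \tilde{X}) > b$.

\smallskip
\textit{Rate.} Since $\kappa_n(w,b) \geq r(w-b)$, the rate is at least
\begin{align*}
& \Big(1 - \frac{n}{e}\Big) r(r+h) J e^d + r(L - rJe^d) - \nu r b \\
& \qquad = rL + rhJe^d - \frac{n}{e} \, r(r+h) J e^d - \nu r b \\
& \qquad \geq U - \nu r h e^d - \frac{n}{e} \, U - \nu r b ,
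\end{align*}
where we used $r(r+h)M \leq U$. The stated bound follows from $rh + rb \leq n^2$. For the last assertion, note that $U \geq L$ and $d \leq n^2$, and let $e$ tend to infinity slowly enough.
\end{proof}

\subsection{A Lower Bound on the Gap for a Fixed Residue Field}

Theorem~\ref{thm:poly} leaves a relative loss that vanishes only as $q$ grows. We now show that some such loss is unavoidable, even for non-linear codes.

\begin{theorem} \label{thm:converse}
Let $n \geq 2$, $\lambda = (1, \ldots, 1, 1+L)$, and $\beta = n-1$, so that $C = s + L$. Then
\[
\Delta \geq \frac{(n-1)s - L}{2q^n} .
\]
\end{theorem}

Together with Theorem~\ref{thm:stagger}, this shows that capacity is attained in this family exactly when $L \geq (n-1)s$.

\begin{proof}
Let $\bm{X}$ be uniform on an optimal code, so that $H(\bm{X}) = \Ropt$. Let $\bm{x}_0, \ldots, \bm{x}_{s-1}$ be the digits of its first column, and let $\bm{W} \in F^{n \times L}$ collect the other digits, all of which have level $s-1$. Fix a non-zero row vector $u$ of length $n$ over $F$.

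We claim that $(u\bm{W}, \bm{x}_{<i}, u\bm{x}_i)$ determines $\bm{x}_i$. Suppose that two codewords agree in these data but not in the digit of level $i$. The first column of their difference is then $\pi^i y$, with $\varphi(y) \neq 0$ and $u \varphi(y) = 0$. Some entry of $y$ is a unit. By changing the corresponding entry of a lift of $u$ by a multiple of $\pi$, we obtain a lift $A \in R^{1 \times n}$ with $Ay = 0$. The other columns of the difference are annihilated by every lift of $u$. By Lemma~\ref{lem:annihilator}, the difference has shape $\preceq n-1$, which contradicts Theorem~\ref{thm:criterion}. In the same way, using any lift of $u$, we see that $u\bm{W}$ and the first column determine $\bm{X}$.

Consequently,
\[
\Ropt = H(u\bm{W}) + \sum_{i=0}^{s-1} H(u\bm{x}_i \mid u\bm{W}, \bm{x}_{<i}) \leq L + \sum_{i=0}^{s-1} H(u\bm{x}_i \mid \bm{x}_{<i}),
\]
so that $\Delta \geq \sum_i [1 - H(u\bm{x}_i \mid \bm{x}_{<i})]$. Average this over $u \neq 0$, and apply Lemma~\ref{lem:entropy} of the Appendix to each conditional distribution of $\bm{x}_i$. We obtain
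\[
\Delta \geq \frac{1}{2q^n} \sum_{i=0}^{s-1} \big[ n - H(\bm{x}_i \mid \bm{x}_{<i}) \big] = \frac{ns - H(\bm{x}_0, \ldots, \bm{x}_{s-1})}{2q^n} .
\]
The last entropy is at most $\Ropt \leq s + L$, which gives the result.
\end{proof}

Taking $L = s$ here, and $h = r = \nu = 1$ and $e = q$ in Theorem~\ref{thm:poly}, we get bounds in both directions.

\begin{corollary} \label{cor:q}
Let $n \geq 3$, $s \geq 2$, $\lambda = (1,\ldots,1,s+1)$, and $\beta = n-1$, so that $C = U = 2s$. Over every $(q,s)$ chain ring,
\[
\frac{n-2}{4q^n} \; \leq \; 1 - \frac{\Ropt}{C} \; \leq \; \frac{n}{q} + \frac{n^2 q^{2(n-2)}}{2s} .
\]
\end{corollary}

For instance, let $n=3$. The relative loss over $\ZZ_{2^s}$ is at least $1/32$, while the relative loss over $\ZZ_{101^s}$ is below $1/32$ for all large $s$. Thus $\Ropt$, measured in $q$-ary digits, depends on $q$. This happens neither over fields nor when $\lambda_0 \geq n$.

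\section{Conclusion} \label{sec:conclusion}

We have examined zero-error coding for coherent MMCs when the free part of the packet has rank less than $n$. The layered code can then be improved by a factor approaching $n$. The optimal rate was found exactly for constant deficiencies $b \leq \lambda_0$, and also when $0 < \beta_1 < n$ and $\lambda_1$ is large. For constant deficiencies $\lambda_0 < b < n$, it was found asymptotically, for fixed $n$, large $q$, and wide tails. Corollary~\ref{cor:q} shows that no formula in $n$, $\lambda$, and $\beta$ alone can cover the remaining cases.

Those cases are open. A small one is $n=3$, $\lambda = (1,4)$, $\beta = 2$, for which the layered code and Theorem~\ref{thm:converse} give $4 \leq \Ropt < 5$. We also do not know whether the threshold~\eqref{eq:long} can be made polynomial in $n$, or how the relative loss in Corollary~\ref{cor:q} decays with $q$.

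\appendices
\section{An Auxiliary Result}

\begin{lemma} \label{lem:entropy}
Let $\bm{z}$ be a random vector in $F^n$. The average of $1 - H(u\bm{z})$ over all non-zero row vectors $u$ is at least $(n - H(\bm{z}))/(2q^n)$.
\end{lemma}

\begin{proof}
For a distribution $p$ on a set of size $k$, let $\mathrm{D}(p)$ be its divergence from the uniform distribution, in nats, and let $\chi(p) = k \sum_x (p(x) - 1/k)^2$. From $\ln x \leq x - 1$ we have $\mathrm{D}(p) \leq \chi(p)$. The vector $v = p - 1/k$ sums to zero, so $\|v\|_2^2 \leq \|v\|_\infty \|v\|_1 \leq \|v\|_1^2/2$. Pinsker's inequality then gives $\mathrm{D}(p) \geq \|v\|_1^2/2 \geq \chi(p)/k$.

Let $p$ and $p_u$ be the distributions of $\bm{z}$ and $u\bm{z}$. By Parseval's identity, $\chi(p)$ is the sum of the squared moduli of the Fourier coefficients of $p$ at the non-zero vectors of $F^n$. Likewise, $\chi(p_u)$ is the same sum restricted to the non-zero multiples of $u$. Hence $\sum_{u \neq 0} \chi(p_u) = (q-1)\chi(p)$, and
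\[
\frac{1}{q^n - 1} \sum_{u \neq 0} \mathrm{D}(p_u) \geq \frac{q-1}{q(q^n-1)} \, \chi(p) \geq \frac{\mathrm{D}(p)}{2q^n} .
\]
Dividing by $\ln q$ finishes the proof.
\end{proof}

\end{document}
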